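# Auditing Black-Box LLM APIs with the Best Public Rank Score: Tight Worst-Case Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank-based Uniformity Test (RUT) of Zhu et al. audits an LLM API by ranking each response among $m$ reference samples and applying a Cramér–von Mises test to the pooled ranks. We determine how far a better score function can improve it against a provider who knows the score. Prompts are drawn independently, scores may be randomized, and ranks are made exactly uniform under the null.

Suppose the provider's possible deviations span a known space of dimension $d$, and every deviation of total variation at least $\varepsilon$ must be detected. For $m\ge d^2$ and $\varepsilon$ below an absolute constant, the best score needs $\Theta(d^3/\varepsilon^2)$ queries in the worst case. The best test of the pooled ranks needs $\Theta(d^{3/2}/\varepsilon^2)$. We also determine both rates, up to absolute constants, for every $m\ge d$ and $\varepsilon\le c\min(1,m/d^2)$. Both contain an explicit factor $\exp(\Theta(d^2/m))$. The lower bounds use two substitutes that average to the reference model, routed by prompt topic. An auditor who keeps the prompts detects the same provider with $O(\sqrt d/\varepsilon^2)$ queries.

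## 1 Introduction

A customer of an LLM API sees generated text but not the model that produced it. The provider can therefore serve something other than what it advertises (Gao et al., 2025; Cai et al., 2025). An audit must work from few responses, and its queries should look like ordinary traffic.

Zhu et al. (2025) meet these requirements with RUT. Each natural prompt is sent once. A scalar score of the response is ranked among the scores of $m$ local reference samples, and the ranks from all prompts are tested for uniformity. The score is the main design choice. Zhu et al. describe an injective score as the ideal and choose log-rank empirically. They leave open what a provider with full knowledge of the audit could achieve by selective rerouting.

We find the best that any score can do against such a provider. The difficulty is measured by the dimension $d$ of the space spanned by the provider's possible deviations. Mixing $K$ substitutes with weights that depend on which of $T$ topics a prompt belongs to gives $d\le KT$. Table 1 shows the answer.

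**Table 1:** Worst-case queries, up to absolute constants, for the best public randomized score. Here $\Lambda=\prod_{j=1}^d\frac{m+1+j}{m+1-j}=e^{\Theta(d^2/m)}$, and $c$ is an absolute constant.

| Reference samples | Range of $\varepsilon$ | RUT | Best test of pooled ranks |
|---|---|---|---|
| $m<d$ | $\varepsilon\le (d-m)/(2d)$ | impossible | impossible |
| $d\le m\le d^2$ | $\varepsilon\le cm/d^2$ | $dm\,\Lambda/\varepsilon^2$ | $(m/d)^{3/2}\Lambda/\varepsilon^2$ |
| $m\ge d^2$ | $\varepsilon\le c$ | $d^3/\varepsilon^2$ | $d^{3/2}/\varepsilon^2$ |

The contributions are as follows.

1. **A cubic barrier for every score.** Take any reference model, two substitutes that average to it, and $d$ equally likely topics. For every score, injective or not, the provider can fully substitute half the topics while keeping the squared Cramér–von Mises distance below $2.5/d^3$ (Section 5.2).
2. **A matching score.** For every $d$-dimensional threat family and every $m\ge d$, some randomized score attains the rates in Table 1 (Section 4.2). This is an existence result, with no efficient algorithm claimed.
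3. **The cost of a finite reference budget.** The lower bounds match for all $m\ge d$ in the stated ranges of $\varepsilon$ (Section 5.3). In particular, the dependence on $d$ is polynomial exactly when $m=\Omega(d^2/\log d)$.

## 2 Related Work

**Auditing LLM APIs.** Gao et al. (2025) introduced model equality testing, and Cai et al. (2025) studied evasive providers. Zhu et al. (2025) analyze the log-rank score under a Zipf model for two specific attacks. Later work chooses sensitive prompts (Chauvin et al., 2026) or sets query budgets for substitution and routing dilution (Zhang et al., 2026). *Detection Is Not Protection* (2026) uses basic feasible solutions to pass public audits after reranking, and the same standard vertex argument appears in our Theorem 5.1. We know of no earlier tight bound for RUT that optimizes over all scores.

**Rank tests.** Saad et al. (2019) study the exactly uniform rank for a single discrete distribution. For one known alternative, they give an ordering whose sample size is of order the inverse fourth power of the $\ell_\infty$ distance. A fixed goodness-of-fit test is known to be sensitive in only a few directions (Durbin & Knott, 1972; Janssen, 2000). In our setting the auditor also chooses how deviations are mapped to those directions. The attenuation of polynomial moments by binomial sampling is familiar from mixture estimation (Vinayak et al., 2019).

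**Testing through a channel.** Pensia et al. (2022) show that quantizing samples can make testing many hypotheses exponentially more expensive. Acharya et al. (2020) prove a $k^{3/2}/\varepsilon^2$ lower bound for locally private identity testing on $k$ symbols without shared randomness. We use their idea of perturbing within the channel's weakest eigenspace, and our exponent $3/2$ for $m\ge d^2$ is the analogue of theirs. The new parts are the cubic rate, the tight dependence on $m$, and the score construction for arbitrary $d$-dimensional families.

## 3 Problem Formulation

Throughout, $c$ and $C$ are positive absolute constants that may change between lines.

**Models.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. Prompts are drawn independently from a distribution $\mathcal D$. The reference model is $P(y\mid x)$. A target model $Q$ has *deviation* and *distance*
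$$\mu_Q(x,y)=\mathcal D(x)\big(Q(y\mid x)-P(y\mid x)\big),\qquad \Delta(Q)=\tfrac12\|\mu_Q\|_1 .$$
Thus $\Delta(Q)$ is total variation distance averaged over prompts. We write $\mu(F)=\sum_{x,y}\mu(x,y)F(x,y)$.

**Adversarial model provider.** A *threat family of dimension $d$* is a set $\mathcal Q$ of models whose deviations span a space of dimension at most $d$. The auditor knows $\mathcal D$, $P$ and $\mathcal Q$, and fixes a score and a test. The provider sees both and then chooses $Q\in\mathcal Q$.

**Ranks.** A score is a real function of $(x,y)$ that may also use fresh randomness for each response. For each of $n$ prompts, the auditor scores one target response and $m\ge1$ reference responses. Let $R\in\{0,\dots,m\}$ count the reference scores below the target score, with ties broken by independent uniform labels. Set
$$r=\frac{R+U}{m+1},\qquad U\sim\mathrm{Uniform}[0,1].$$
When $Q=P$, this is exactly uniform. It can be coupled to within $1/(m+1)$ of the empirical rank of Zhu et al., which is only approximately uniform. We use the exact version so that the test is valid for every $n$.

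**Detector and objectives.** A *rank test* is any test of level $0.05$ based only on $r_1,\dots,r_n$. RUT is the rank test that rejects when
$$W_n=n\int_0^1(\hat G_n(t)-t)^2\,dt$$
exceeds its null 95% quantile, where $\hat G_n$ is the empirical CDF of the ranks.

Let $N_{\rm RUT}(d,m,\varepsilon)$ be the least $n$ with the following property. For every $\mathcal D$, $P$ and threat family of dimension $d$, some score gives RUT power at least $0.9$ against all $Q\in\mathcal Q$ with $\Delta(Q)\ge\varepsilon$. Define $N_{\rm rank}$ in the same way, allowing any rank test.

For $m\ge d$, put
$$w=\min\{d,\lfloor m/d\rfloor\},\qquad \Lambda=\prod_{j=1}^d\frac{m+1+j}{m+1-j}.$$

**Theorem 3.1.** *If $m\ge d$ and $0<\varepsilon\le cw/d$, then*
$$N_{\rm RUT}=\Theta\!\left(\frac{d^2w\,\Lambda}{\varepsilon^2}\right),\qquad N_{\rm rank}=\Theta\!\left(\frac{w^{3/2}\Lambda}{\varepsilon^2}\right),$$
*with absolute implied constants. If $m<d$ and $0<\varepsilon\le(d-m)/(2d)$, both are infinite.*

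Taking logarithms factor by factor gives $\log\Lambda\ge d(d+1)/(m+1)$, and also $\log\Lambda\le 2d(d+1)/m$ when $m\ge2d$. For every $m\ge d$ we have $\Lambda\le\binom{2d+1}{d}\le4^d$. Hence $\log\Lambda=\Theta(d^2/m)$. At the budget $m=100$ used by Zhu et al., $d=40$ already gives $\Lambda>10^7$.

## 4 Method

Section 4.1 computes what the ranks retain about the target. Section 4.2 constructs the score and proves the upper bounds.

### 4.1 What the Ranks Retain

Let $S$ be the randomized quantile of the target's score in the reference score distribution for the same prompt. The corresponding quantiles of the reference samples are independent and uniform. So, given $S$, we have $R\sim\mathrm{Binomial}(m,S)$.

In every case below, $S$ has a bounded density $1+h$. Put $H(s)=\int_0^sh$. Let $G$ be the CDF of $r$, and define the squared Cramér–von Mises distance
$$\omega^2=\int_0^1(G(t)-t)^2\,dt.$$

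For functions on $[0,1]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials, and write $\hat g_j=\langle g,L_j\rangle$. Define
$$(B_mg)(i)=(m+1)\binom mi\int_0^1g(s)s^i(1-s)^{m-i}\,ds .$$
The spectral decomposition of the Bernstein–Durrmeyer operator (Derriennic, 1981) states that
$$\frac1{m+1}\sum_{i=0}^m(B_mf)(i)(B_mg)(i)=\sum_{j=0}^m\lambda_{m,j}\hat f_j\hat g_j,\qquad \lambda_{m,j}=\prod_{i=1}^j\frac{m+1-i}{m+1+i}.\tag{1}$$
In particular, $\lambda_{m,d}=1/\Lambda$.

**Lemma 4.1.** *The density of $R$ relative to the uniform law is $1+B_mh$. Moreover,*
$$\tfrac16\sum_{j=0}^{m-1}\lambda_{m-1,j}\hat H_j^2\le\omega^2\le\sum_{j=0}^{m-1}\lambda_{m-1,j}\hat H_j^2 .$$

*Proof.* The first claim is the binomial formula.

For $1\le i\le m$, we have $R<i$ exactly when $S$ is below the $i$-th smallest of $m$ independent uniforms. Integrating against the Beta density of that order statistic gives
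$$G\Big(\frac i{m+1}\Big)-\frac i{m+1}=(B_{m-1}H)(i-1).$$
The function $G(t)-t$ is linear between these points and vanishes at $0$ and $1$. A linear piece with endpoint values $a,b$ has mean square between $(a^2+b^2)/6$ and $(a^2+b^2)/2$. Sum over the pieces and apply (1) with $m-1$ in place of $m$. ∎

**Lemma 4.2.** *RUT has power at least $0.9$ if $n\omega^2\ge16$, and at most $0.1$ if $n\omega^2\le c$.*

*Proof.* The null mean of $W_n$ is $1/6$, so its critical value is at most $10/3$. Also $\mathbb E\,n\|\hat G_n-G\|^2\le1/4$. If $n\omega^2\ge16$, Markov's inequality therefore gives $\sqrt{W_n}\ge2$ with probability at least $15/16$.

For the second claim, write $r_i=G^{-1}(U_i)$ with $U_i$ uniform. Let $\beta_n$ be the empirical process of the $U_i$. Then
$$\sqrt n(\hat G_n(t)-t)=\beta_n(G(t))+\sqrt n(G(t)-t),$$
$$\mathbb E\|\beta_n\circ G-\beta_n\|^2\le\int_0^1|G(t)-t|\,dt\le\omega .$$
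So $\sqrt{W_n}-\|\beta_n\|\to0$ in probability as $n\omega^2\to0$, uniformly in $n$ and $G$. The CDFs of the null statistics $\|\beta_n\|$ are continuous and converge to a continuous CDF, so they are uniformly equicontinuous. Hence the power tends uniformly to $0.05$. ∎

For $m\ge d$, set
$$N=d+w-1\le dw\le m,\qquad z_\ell=1+\ell/w .$$
The next lemma shows that $w$ is the number of degrees near $d$ over which the eigenvalues in (1) stay comparable.

**Lemma 4.3.** *Let $m\ge d$. Then:*

- *(a) $\lambda_{m,j}\le\lambda_{m-1,j-1}\le4\lambda_{m,j}$ for $1\le j\le m$;*
- *(b) $\lambda_{m,d-w+1}\le C/\Lambda$;*
- *(c) $\lambda_{m,j}\ge c\,z_{N-j}^{31}/\Lambda$ for $0\le j\le N$.*

*Proof.* Part (a) follows from $\lambda_{m-1,j-1}/\lambda_{m,j}=\frac{(m+j)(m+j+1)}{m(m+1)}$.

If $w\ge2$, then $N\le dw/2+1\le3m/4$ and $N\le2d$. So for $j\le N$,
$$\frac{\lambda_{m,j-1}}{\lambda_{m,j}}=1+\frac{2j}{m+1-j}\le1+\frac{16}w .$$
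This proves (b) and $\lambda_{m,N}\ge c/\Lambda$. Both are trivial when $w=1$.

If $w=d$, then $z_{N-j}\le3$, and (c) follows by monotonicity. Otherwise $m+1\le2wd$. The displayed ratio is always at least $e^{2j/(m+1)}$, so
$$\lambda_{m,j}/\lambda_{m,N}\ge e^{(N-j)N/(m+1)}\ge e^{(N-j)/(2w)}\ge c\,z_{N-j}^{31}.\qquad∎$$

### 4.2 Score Function Selection

**Building a score from features.** Take features $F_k:\mathcal X\times\mathcal Y\to[-1,1]$. Take also mean-zero functions $g_k$ on $[0,1]$ with $\sum_k|g_k|\le1$. Draw the score of $(x,y)$ from the density
$$s\mapsto1+\frac12\sum_k\big(F_k(x,y)-\mathbb E_P[F_k\mid x]\big)\,g_k(s).$$
This density takes values in $[0,2]$. Under $P$ the score is uniform for every prompt, so the score equals $S$. A deviation sums to zero over $y$ for each $x$. Hence under $Q$,
$$h=\frac12\sum_k\mu_Q(F_k)\,g_k,\qquad|h|\le1.\tag{2}$$

We choose the features by maximizing a volume, in the manner of Auerbach's lemma.

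**Lemma 4.4.** *Let $v_1,\dots,v_M$ be Euclidean vectors. Suppose that every subspace $L$ of dimension less than $d$ satisfies $\max_k\operatorname{dist}(v_k,L)\ge\delta>0$. Let $E\subset\mathbb R^{\mathcal X\times\mathcal Y}$ have dimension at most $d$. Then there are features $F_k$ such that*
$$\Big|\sum_k\mu(F_k)v_k\Big|\ge\delta\|\mu\|_1\qquad\text{for all }\mu\in E .$$

*Proof.* Let $e=\dim E\ge1$ and $T\mu=\sum_k\mu(F_k)v_k$. Choose the features to maximize $|T\mu_1\wedge\dots\wedge T\mu_e|$ for a basis of $E$. The maximizers do not depend on the basis. The maximum is positive, because the $v_k$ span at least $d$ dimensions.

Fix $\mu\ne0$ and let $F=\operatorname{sign}\mu$. Complete $\mu$ to a basis with $\mu_2(F)=\dots=\mu_e(F)=0$. Put
$$\Omega=T\mu_2\wedge\dots\wedge T\mu_e\neq0,\qquad L=\operatorname{span}(T\mu_2,\dots,T\mu_e).$$

Replace one feature $F_k$ by $F$, and then by $-F$. The two resulting maps agree on $\mu_2,\dots,\mu_e$, where they differ from $T$ only by multiples of $v_k$. Half the difference of their wedge products is therefore $\|\mu\|_1\,v_k\wedge\Omega$. By maximality,
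$$\|\mu\|_1\operatorname{dist}(v_k,L)\,|\Omega|\le|T\mu\wedge\Omega|\le|T\mu|\,|\Omega| .$$
Now choose $k$ with $\operatorname{dist}(v_k,L)\ge\delta$. ∎

It remains to find functions whose images under ranking are far from every small subspace. For $I\subset\{0,\dots,N\}$ with $|I|=N$, define
$$v_I(g)=\big(z_{N-j}^{15}\,\hat g_j\big)_{j\in I}\in\mathbb R^I .$$

**Lemma 4.5.** *There are finitely many Lipschitz functions $\psi_k$ on $[0,1]$ that vanish at both endpoints and satisfy $\sum_k|\psi_k|\le1$ and $\sum_k|\psi_k'|\le d$. For every such $I$ and every subspace $L\subset\mathbb R^I$ of dimension less than $d$, they satisfy*
$$\max_k\operatorname{dist}(v_I(\psi_k),L)\ge c/\sqrt w .$$

The proof is in Appendix A.

**Theorem 4.1.** *For $m\ge d$ and every $\varepsilon\in(0,1]$,*
$$N_{\rm RUT}\le Cd^2w\Lambda/\varepsilon^2,\qquad N_{\rm rank}\le Cw^{3/2}\Lambda/\varepsilon^2 .$$

*Proof.* In both cases we obtain the features from Lemma 4.4, with $v_k=v_I(\psi_k)$ and $E$ the span of the deviations. Let $Q\in\mathcal Q$ have $\Delta(Q)\ge\varepsilon$.

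*RUT.* Take $I=\{0,\dots,N-1\}$ and $g_k=\psi_k'/d$. By (2), $H=\frac1{2d}\sum_k\mu_Q(F_k)\psi_k$. So $|v_I(H)|^2\ge c\varepsilon^2/(d^2w)$.

Lemma 4.3(a,c) and $z_{\ell+1}\le2z_\ell$ give $\lambda_{m-1,j}\ge cz_{N-j}^{30}/\Lambda$ for $j\in I$. By Lemma 4.1,
$$\omega^2\ge\frac c\Lambda|v_I(H)|^2\ge\frac{c\,\varepsilon^2}{d^2w\Lambda}.$$
Lemma 4.2 gives the first bound.

*Rank tests.* Take $I=\{1,\dots,N\}$ and $g_k=\frac12(\psi_k-\int\psi_k)$. Then $|v_I(h)|^2\ge c\varepsilon^2/w$.

Let $\phi_j=B_mL_j/\sqrt{\lambda_{m,j}}$ for $j\in I$. By (1), these are orthonormal and mean zero under the null, and $\mathbb E\phi_j(R)=\sqrt{\lambda_{m,j}}\,\hat h_j$ under $Q$. With $\alpha_j=1/z_{N-j}$, define
$$Z=\frac1{n(n-1)}\sum_{a\ne b}\sum_{j\in I}\alpha_j\phi_j(R_a)\phi_j(R_b).$$
Its null mean is $0$. Under $Q$, Lemma 4.3(c) gives
$$\mathbb EZ=\sum_{j\in I}\alpha_j\lambda_{m,j}\hat h_j^2\ge\kappa:=\frac{c\,\varepsilon^2}{w\Lambda}.$$

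The density of $R$ is at most $2$. Also $\alpha_j\le1$ and $\sum_j\alpha_j^2\le2w$. The variance formula for U-statistics therefore gives, under either hypothesis,
$$\operatorname{Var}Z\le8\,\mathbb EZ/n+32w/n^2 .$$
Reject when $Z>\kappa/2$. By Chebyshev's inequality, $n\ge C\sqrt w/\kappa$ gives level $0.05$ and power $0.9$. ∎

## 5 Evading the Audit

### 5.1 Setup

Let $P$ be any reference model, and let the prompts be divided into $d$ topics of probability $1/d$ each. The provider holds two *opposite substitutes*
$$Q_\pm=P\cdot(1\pm\xi),\qquad|\xi(x,y)|\le1,\quad\mathbb E_P[\xi\mid x]=0 .$$
Suppose that within each topic, their average total variation distance from $P$ is at least $\tau>0$. Suppose also that within each topic, their average chi-square divergence $\mathbb E_P\xi^2$ is at most $\chi^2$. One can always take $\chi\le1$.

A routing is a vector $\theta\in[-1,1]^d$. On topic $k$, the provider serves $Q_{\operatorname{sign}\theta_k}$ with probability $|\theta_k|$ and $P$ otherwise. This is a case of the probabilistic substitution model of Zhu et al. The resulting models $Q_\theta$ form a threat family of dimension $d$.

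Fix any score. Let $1+h_k$ be the density of $S$ under $Q_+$, conditional on topic $k$. Data processing gives $\|h_k\|\le\chi$. Under $Q_\theta$, the density of $S$ is $1+h_\theta$, and
$$h_\theta=\frac1d\sum_k\theta_kh_k,\qquad\Delta(Q_\theta)\ge\frac{\tau\|\theta\|_1}d .\tag{3}$$

### 5.2 Evading Every Score

**Theorem 5.1.** *In this setup, fix any score and any $m$.*

- *(a) Some routing fully substitutes at least $d/2$ topics and has $\omega^2\le\dfrac{24\chi^2}{\pi^2d^3}$.*
- *(b) If $m<d$, some routing fully substitutes at least $d-m$ topics and makes $r$ exactly uniform.*

*Proof.* Intersect $[-1,1]^d$ with $j$ hyperplanes through the origin. Every vertex of this polytope has at least $d-j$ coordinates equal to $\pm1$.

For (b), impose $\langle h_\theta,L_j\rangle=0$ for $1\le j\le m$ and take a vertex. By (1), $B_mh_\theta=0$.

For (a), let $t+\Gamma_k(t)$ be the CDF of $r$ under $Q_+$ on topic $k$. Then $\Gamma_k$ vanishes at $0$ and $1$, and $\|\Gamma_k'\|\le\chi$ by data processing. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of the Gram matrix $(\langle\Gamma_k,\Gamma_l\rangle)$, with orthonormal eigenvectors $u_i$. Put $J=\lfloor d/2\rfloor+1$.

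The functions $f_i=\sum_ku_{ik}\Gamma_k$ are orthogonal, with $\|f_i\|^2\ge\sigma_J$ for $i\le J$. The Dirichlet eigenvalues of $-\partial_t^2$ on $[0,1]$ are $\pi^2i^2$. The minimum principle for sums of eigenvalues gives
$$\sigma_J\,\frac{\pi^2J^3}3\le\sigma_J\,\pi^2\sum_{i\le J}i^2\le\sum_{i\le J}\|f_i'\|^2\le\sum_k\|\Gamma_k'\|^2\le d\chi^2 .$$
Take a vertex $\theta$ of the section of the cube orthogonal to $u_1,\dots,u_{J-1}$. It has at least $d/2$ coordinates equal to $\pm1$, and
$$\omega^2=\Big\|\frac1d\sum_k\theta_k\Gamma_k\Big\|^2\le\frac{\sigma_J\|\theta\|_2^2}{d^2}\le\frac{3\chi^2}{\pi^2J^3}\le\frac{24\chi^2}{\pi^2d^3}.\qquad∎$$

For a numerical illustration, note that
$$\mathbb EW_n=n\omega^2+\int_0^1G(1-G)\le n\omega^2+\frac16+\frac\omega{\sqrt3}.$$
Take $n=100$, as in Zhu et al., and $d=20$. For every score, the routing in (a) gives $\mathbb EW_n<0.21$. The null mean is $0.167$, and the critical value is about $0.46$. This holds even if both substitutes are at total variation distance $1/2$ from $P$ on every prompt.

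### 5.3 Evading Every Rank Test

For the tight bound, we restrict to routings with no low-degree components. We then need a well-spread random routing within that subspace.

**Lemma 5.1.** *Let $V\subset\mathbb R^d$ have dimension $D\ge1$. There are a subspace $V'\subset V$, an inner product $\langle\cdot,\cdot\rangle_*$ on it, and a random vector $\zeta\in V'$ such that:*

1. *$\|h_\theta\|^2\le2\chi^2|\theta|_*^2/d^2$ for all $\theta\in V'$;*
2. *$\mathbb Ee^{\langle u,\zeta\rangle_*}\le e^{|u|_*^2/2}$ for all $u\in V'$;*
3. *$\|\zeta\|_\infty\le20$ always, and $\|\zeta\|_1\ge D/1000$ with probability at least $0.99$.*

The proof is in Appendix B.

**Theorem 5.2.** *In the setup of Section 5.1, let $m\ge d$ and $0<\varepsilon\le c\tau w/d$, and fix any score.*

- *(a) If $n\le c\,(\tau/\chi)^2\,d^2w\Lambda/\varepsilon^2$, then RUT has power at most $0.1$ against some $Q_\theta$ with $\Delta(Q_\theta)\ge\varepsilon$.*
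- *(b) If $n\le c\,(\tau/\chi)^2\,w^{3/2}\Lambda/\varepsilon^2$, the same holds for every rank test.*

*Proof.* Put $D=\lceil w/2\rceil$ and $J=d-D+1$. Then $\max(d/2,\,d-w+1)\le J\le d$. Choose a $D$-dimensional subspace $V$ on which $\langle h_\theta,L_j\rangle=0$ for all $j<J$. This takes $d-D$ constraints, since the condition for $j=0$ is automatic. By Lemma 4.3(b), $\lambda_{m,J}\le C/\Lambda$.

Take $\zeta$ from Lemma 5.1 and set
$$\theta=\frac{1000\,\varepsilon d}{\tau D}\,\zeta .$$
The bound on $\varepsilon$ ensures $\theta\in[-1,1]^d$. By (3), $\Delta(Q_\theta)\ge\varepsilon$ with probability at least $0.99$. Property 1 gives, for every value of $\zeta$ in $V'$,
$$\|h_\theta\|^2\le\frac{C\chi^2\varepsilon^2}{\tau^2w^2}\,|\zeta|_*^2 .\tag{4}$$

(a) For $j\ge1$, the Legendre polynomials satisfy
$$\int_0^sL_j=\frac1{2\sqrt{2j+1}}\left(\frac{L_{j+1}(s)}{\sqrt{2j+3}}-\frac{L_{j-1}(s)}{\sqrt{2j-1}}\right).$$
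So $H=\int_0^sh_\theta$ has no component of degree below $J-1$, and $\|H\|\le\|h_\theta\|/J$. Lemmas 4.1 and 4.3(a) give
$$\omega^2\le\lambda_{m-1,J-1}\|H\|^2\le\frac{C\|h_\theta\|^2}{\Lambda d^2}.$$
Property 2 implies $\mathbb E|\zeta|_*^2\le D$. Hence some outcome has both $|\zeta|_*^2\le2D$ and $\Delta(Q_\theta)\ge\varepsilon$. For this outcome, (4) gives
$$\omega^2\le\frac{C\chi^2\varepsilon^2}{\tau^2d^2w\Lambda}.$$
Apply Lemma 4.2.

(b) We use the standard second-moment method. The variables $U_i$ carry no information, so it suffices to consider $R_1,\dots,R_n$. Let $\mathcal L$ be their likelihood ratio against the null, averaged over $\theta$. Let $(\theta',\zeta')$ be an independent copy of $(\theta,\zeta)$. By (1),
$$\mathbb E_0\mathcal L^2=\mathbb E\Big(1+\sum_{j=J}^m\lambda_{m,j}\langle h_\theta,L_j\rangle\langle h_{\theta'},L_j\rangle\Big)^n\le\mathbb E\,e^{n\langle\zeta,A\zeta'\rangle_*},$$
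where $A$ is the positive semidefinite operator on $V'$ representing the sum. By (4), its norm is at most
$$a=\frac{C\chi^2\varepsilon^2}{\tau^2w^2\Lambda}.$$
Let $g$ be standard Gaussian on $V'$. For $na<1$, two applications of property 2 give
$$\mathbb E\,e^{n\langle\zeta,A\zeta'\rangle_*}\le\mathbb E\,e^{n^2a^2|\zeta'|_*^2/2}=\mathbb E\,e^{na\langle g,\zeta'\rangle_*}\le(1-n^2a^2)^{-D/2}.$$
The hypothesis on $n$ makes $na\sqrt D$ small, so $\mathbb E_0\mathcal L^2\le1.001$. The average power of any rank test is then at most $0.05+\frac12\sqrt{0.001}<0.07$. Some $\theta$ with $\Delta(Q_\theta)\ge\varepsilon$ therefore has power below $0.07/0.99<0.1$. ∎

*Proof of Theorem 3.1.* Theorem 4.1 gives the upper bounds. For the lower bounds, take $d$ equally likely prompts and two responses. Let $P$ be uniform, and let $Q_\pm$ be the two constant models. Then $\tau=1/2$ and $\chi=1$. Apply Theorem 5.2 when $m\ge d$, and Theorem 5.1(b) when $m<d$. ∎

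### 5.4 Detecting the Same Provider with Prompts

**Proposition 5.1.** *In the setup of Section 5.1, a test of level $0.05$ that sees the prompts and responses needs only $O(\sqrt d/\varepsilon^2)$ queries for power $0.9$ against every $Q_\theta$ with $\Delta(Q_\theta)\ge\varepsilon$.*

*Proof.* Let $F=\operatorname{sign}\xi$. Replace each observation by its topic and a random sign with mean $\frac12(F(x,y)-\mathbb E_P[F\mid x])$. Under $P$, this pair is uniform on $2d$ values.

Under $Q_\theta$, the sign has mean $\theta_k\tau_k$ on topic $k$, where $\tau_k$ is the average total variation distance of $Q_+$ from $P$ there. The law of the pair is thus at total variation distance $\Delta(Q_\theta)/2$ from uniform. Uniformity on $k$ values can be tested against distance $\delta$ with $O(\sqrt k/\delta^2)$ samples (Paninski, 2008; Valiant & Valiant, 2017). ∎

This test sends the same queries as RUT. The gap between $\sqrt d$ and $d^3$ comes from how the responses are processed.

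## 6 Conclusion

Against a provider who knows the score, no choice of score removes RUT's worst-case cubic dependence on the dimension of the threat family. Changing the uniformity test lowers the exponent to $3/2$. Either rate needs order $d^2$ reference samples per prompt. For routing between two opposite substitutes, keeping the topic of each prompt lowers the exponent to $1/2$.

**Limitations and Future Work.** The lower bounds need a known score and deviations that can cancel. They do not cover a secret score or one adapted to earlier responses, and we have not measured how nearly real substitutes cancel. The optimal scores are randomized and require knowledge of the threat family. We give no efficient way to compute them. The constants outside Theorem 5.1 are large and unoptimized.

## Appendix A: Analysis of the Score Construction

The functions $\psi_k$ will be localized waves in the angle $t$, where $s=(1-\cos t)/2$. They must be damped near the endpoints. The following inequality shows that the damping costs only a few dimensions.

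**Lemma A.1.** *Let $(a_\ell)_{\ell\ge0}$ be finitely supported, with $a_{-1}=0$. Fix a sign and put $b_\ell=a_\ell\pm a_{\ell-1}$. There are at most $w/12$ homogeneous linear constraints on $a$ under which, for every $p\ge0$,*
$$\sum_\ell a_\ell^2z_\ell^{-p-4}\le169\sum_\ell b_\ell^2z_\ell^{-p}.$$

*Proof.* Multiplying by $(-1)^\ell$ reduces to the minus sign. Let $T=\lfloor w/12\rfloor+1$. Divide $(0,1]$ into $T$ equal intervals, and group the indices $\ell$ by the interval containing $1/z_\ell$. Require $a$ to vanish just before each nonempty group. This is automatic for the first group, so there are at most $T-1$ constraints.

Since $z_\ell^{-2}\le w(z_{\ell-1}^{-1}-z_\ell^{-1})$ for $\ell\ge1$, each group $K$ satisfies $\sum_{\ell\in K}z_\ell^{-2}\le1+w/T\le13$. For $\ell\in K$, Cauchy–Schwarz gives
$$a_\ell^2\le13\sum_{\ell'\in K,\ \ell'\le\ell}z_{\ell'}^2b_{\ell'}^2\le13\,z_\ell^{p+2}\sum_{\ell'\in K}b_{\ell'}^2z_{\ell'}^{-p}.$$
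Multiply by $z_\ell^{-p-4}$, then sum over $\ell\in K$ and over the groups. ∎

*Proof of Lemma 4.5.* For a real polynomial $f$ of degree at most $N$, define
$$[f]^2=\sum_{j=0}^N\hat f_j^2\,z_{N-j}^{-30}.$$

**Step 1: passing to Fourier coefficients.** Write
$$\tilde f(t)=f\Big(\frac{1-\cos t}2\Big)=\sum_{|j|\le N}\gamma_je^{\mathrm ijt},$$
where $\gamma_j=\gamma_{-j}$ is real. The sum $\sum_{j\ge J}\hat f_j^2$ is the squared distance from $f$ to the polynomials of degree below $J$. Truncating the Fourier series gives one such polynomial, and $ds\le dt/2$. So
$$\sum_{j\ge J}\hat f_j^2\le\pi\sum_{j\ge J}\gamma_j^2\qquad(0\le J\le N).$$
The weights $z_{N-j}^{-30}$ increase with $j$, so $[f]^2$ is a nonnegative combination of these tails. With $a_\ell=\gamma_{N-\ell}$, we get
$$[f]^2\le\pi\sum_{\ell\ge0}a_\ell^2z_\ell^{-30}.$$

**Step 2: damping.** Apply to $a$ three differences and three sums of adjacent terms, and call the result $b$. This multiplies $\tilde f$ by $(1-e^{-2\mathrm it})^3$. Hence $|b_\ell|=8|q_{N+3-\ell}|$, where $q_\nu$ is the $\nu$-th Fourier coefficient of $q(t)=\tilde f(t)\sin^3t$.

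Six applications of Lemma A.1 give a subspace $V_0$ of polynomials, of codimension at most $w/2$, on which
$$[f]^2\le C\sum_{\ell=0}^{2N+6}|q_{N+3-\ell}|^2z_\ell^{-6}.\tag{5}$$

**Step 3: localized waves.** Let
$$\Phi(t)=\sum_{|j|<2w}\Big(1-\frac{|j|}{2w}\Big)e^{\mathrm ijt}\ge0$$
be the Fejér kernel, and let $t_l=2\pi l/(4w)$ for $0\le l<4w$. Then $\sum_l\Phi(t-t_l)=4w$. Bernstein's inequality, applied to each signed sum $\sum_l\pm\Phi(t-t_l)$, gives $\sum_l|\Phi'(t-t_l)|\le8w^2$.

For integers $0\le\beta\le(2N+6)/w$, put $\nu_\beta=N+3-\beta w$ and
$$u_{\beta,l}(t)=\frac{e^{-\mathrm i\nu_\beta t}\,\Phi(t-t_l)}{4w(1+\beta)^2}.$$
Since $|\nu_\beta|\le N+3$, we have $\sum_{\beta,l}|u_{\beta,l}|\le C$ and $\sum_{\beta,l}|u_{\beta,l}'|\le Cd$. Parseval's identity on the $4w$ points $t_l$ gives
$$\sum_l\left|\frac1{2\pi}\int_{-\pi}^\pi u_{\beta,l}\,q\right|^2=\frac1{4w(1+\beta)^4}\sum_{|j|<2w}\Big(1-\frac{|j|}{2w}\Big)^2|q_{\nu_\beta+j}|^2.$$
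If $\beta w\le\ell<(\beta+1)w$, then $z_\ell\ge1+\beta$. For such $\ell$, the term $|q_{N+3-\ell}|^2$ appears in the last sum with coefficient at least $1/4$. So (5) yields
$$[f]^2\le C\sum_{\beta,l}\frac w{(1+\beta)^2}\left|\int_{-\pi}^\pi u_{\beta,l}\,q\right|^2\qquad(f\in V_0).\tag{6}$$

For $t\in[0,\pi]$, define
$$\Psi_{\beta,l}(s)=c_0\big(u_{\beta,l}(t)-u_{\beta,l}(-t)\big)\sin^2t .$$
Let the $\psi_k$ be the real and imaginary parts of these functions. They vanish at both endpoints. Since $\frac d{ds}=\frac2{\sin t}\frac d{dt}$, a small absolute constant $c_0$ gives $\sum_k|\psi_k|\le1$ and $\sum_k|\psi_k'|\le d$.

Because $q$ is odd, $\int_0^1\Psi_{\beta,l}f\,ds=\frac{c_0}2\int_{-\pi}^\pi u_{\beta,l}\,q\,dt$. Thus (6) becomes
$$[f]^2\le\sum_k\rho_k\langle\psi_k,f\rangle^2\quad(f\in V_0),\qquad\rho_k\ge0,\quad\sum_k\rho_k\le Cw^2.\tag{7}$$

**Step 4: counting dimensions.** Identify $y\in\mathbb R^I$ with the polynomial $f=\sum_{j\in I}z_{N-j}^{15}y_jL_j$. Then $[f]=|y|$ and $\langle\psi_k,f\rangle=v_I(\psi_k)\cdot y$.

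The space $L^\perp$ has dimension at least $N-d+1=w$. So $L^\perp\cap V_0$ has dimension at least $w/2$. Summing (7) over an orthonormal basis of this intersection gives
$$\frac w2\le\sum_k\rho_k\operatorname{dist}(v_I(\psi_k),L)^2\le Cw^2\max_k\operatorname{dist}(v_I(\psi_k),L)^2.\qquad∎$$

## Appendix B: Analysis of the Random Routing

Besides Gaussian concentration for Lipschitz functions, we use three classical facts.

- **Lewis (1978).** For a $D$-dimensional subspace $V\subset\mathbb R^d$, there are weights $p_k\in[0,1]$ with sum $D$ and the following properties. Coordinates with $p_k=0$ vanish on $V$ and may be omitted. Every basis $(e_i)$ of $V$ that is orthonormal for $\langle u,v\rangle_*=\sum_ku_kv_k/p_k$ satisfies $\sum_ie_{ik}^2=p_k^2$.
- **Šidák (1967).** A centered Gaussian vector satisfies $\Pr(\|g\|_\infty\le M)\ge\prod_k\Pr(|g_k|\le M)$.
- **Anderson (1955).** Translating a convex set that is symmetric about the origin does not increase its centered Gaussian measure.

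*Proof of Lemma 5.1.* Use Lewis's inner product. The coordinate vectors scaled by $\sqrt{p_k}$ form an orthonormal basis of the ambient space. So the quadratic form $\theta\mapsto\|h_\theta\|^2$ has trace on $V$ at most
$$\sum_kp_k\|h_k\|^2/d^2\le D\chi^2/d^2 .$$
Let $V'$ be spanned by its eigenvectors in $V$ with eigenvalue at most $2\chi^2/d^2$. Then $\dim V'\ge D/2$, and property 1 holds.

Suppose $D<1000$. Let $\zeta=\pm e$ with a uniformly random sign, where $e\in V'$ and $|e|_*=1$. Then $|e_k|\le p_k\le1$ and $\|e\|_1\ge\sum_ke_k^2/p_k=1$. This gives property 3, and property 2 follows from $\cosh x\le e^{x^2/2}$.

Suppose $D\ge1000$. Let $g$ be standard Gaussian on $V'$, and let $\sigma_k$ be the standard deviation of $g_k$. Then $\sigma_k\le p_k$, so
$$\sum_k\sigma_k\ge\sum_k\sigma_k^2/p_k=\dim V'\ge D/2 .$$
Hence $\mathbb E\|g\|_1\ge0.398D$. Since $\|\theta\|_1\le\sqrt D\,|\theta|_*$, Gaussian concentration gives
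$$\Pr(\|g\|_1<D/4)\le e^{-D/100}.$$

Let $K=\{\theta\in V':\|\theta\|_\infty\le20\}$. Šidák's and Chebyshev's inequalities give
$$\Pr(g\in K)\ge\prod_k(1-p_k/400)\ge e^{-D/200}.$$
Let $\zeta$ be $g$ conditioned on $K$. Then $\Pr(\|\zeta\|_1<D/4)\le e^{-D/200}<0.01$, which proves property 3. Finally, Anderson's inequality gives
$$\mathbb Ee^{\langle u,\zeta\rangle_*}=e^{|u|_*^2/2}\,\frac{\Pr(g+u\in K)}{\Pr(g\in K)}\le e^{|u|_*^2/2},$$
which is property 2. ∎
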